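# Calibrating departures from "transportability" on held-out sites: a characterization, up to constants, for every known selection design

Claude

*Autonomous unpublished manuscript*

## Abstract

To carry the result of an advertising experiment from five states to Georgia, Miao, Zhao and Kang (2024) split the experiment into parts and use the disagreement between them to calibrate a sensitivity analysis. They claim no coverage guarantee for this step. We ask when such a calibration can have one, and how short the resulting interval can be.

Site-level effects are fixed, bounded and otherwise arbitrary. Predictions are fitted on one part of the source. The validation sites and the target are then selected by a known random design, which need not satisfy positivity. A calibration rule is any nondecreasing map from the largest prediction error among the validation sites to an interval half-length.

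For every design, we show that two conditions decide which rules are attainable, up to a constant factor in the error level $\alpha$ and a factor of order $\alpha^{-1/2}$ in length. Moreover, one weighting estimator serves all rules at once. If any estimator attains a rule $t$ at level $\alpha$, the weighting estimator attains $240\alpha^{-1/2}t$ at level $3\alpha$. These results treat the effects at validation sites as known. We extend the second to Gaussian sampling error and, at a logarithmic cost, to rules based on differences between parts of the source. We also find the exact level at which an interval can shrink to zero with the observed errors. With five source states and a target outside them, no design permits this at 95% confidence.

## 1 Introduction

### 1.1 Motivation: learning the size of an unmeasured difference from the source

A sensitivity analysis reports what would follow if a source and a target population differed by a given amount in unmeasured ways. It leaves that amount to the investigator. Miao, Zhao and Kang (2024), who transport the experiment of Aggarwal et al. (2023) to Georgia, suggest reading it from the trial. They transport effects from one part of the source to another and compare the result with the experimental estimate there. As they emphasize, this yields a benchmark, and the true difference between source and target remains unidentified.

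Investigators would like to use such a benchmark for inference. They want an interval that is always valid and that is short when transport is seen to work within the source. This requires some link between the validation sites and the target. We let the link come from the way they were selected, and we put no model on the effects.

Our question is the following: for a given selection design, which calibrations can be made valid, and by which estimator? We answer it, up to constants, for every known design and every rule based on the largest observed error. There are just two obstructions. One comes from errors of the size already seen, and is measured by a Gaussian prediction problem. The other comes from target sites whose errors exceed everything seen.

### 1.2 Related work and our contributions

The closest model is that of Chen, Valiant and Valiant (2020), in which bounded fixed values are observed through a known random pair of sample and target sets. They compute nearly optimal linear weights for squared error by a semidefinite program, and our weights come from a capped version of that program. Brown-Cohen (2021) gives faster algorithms and a lower bound based on a set of sites that separates sample from target. Drucker (2013) and Qiao and Valiant (2019) study designs in which the target follows the source in time. Recent work on design-based minimax estimation and inference includes Aronow and Lopatto (2026), Karwa and Airoldi (2026), Sandoval et al. (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026). To our knowledge, none of these characterizes data-dependent interval lengths for an arbitrary design.

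Under Gaussian noise, Donoho (1994) shows that linear centers are nearly optimal for fixed-length intervals, and Cai and Low (2004) develop the theory of adaptive length. For exchangeable sites, conformal prediction gives valid calibration (Vovk, Gammerman and Shafer, 2005). Jin, Egami and Rothenhäusler (2024) calibrate unmeasured shifts empirically in multi-site studies.

Throughout, we assume bounded effects, nonnegative target weights and a known design. We make the following contributions.

- **(a)** We give a necessary and sufficient condition, up to constants in length and level, for a calibration rule to be attainable (Theorem 3.1). Necessity holds against all estimators, including nonlinear and randomized ones.
- **(b)** We show that one set of weights, chosen from the design and $\alpha$ alone, nearly attains every attainable rule (Theorem 4.2). This holds even in designs that have no best rule. Corollary 4.3 allows Gaussian sampling error.
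- **(c)** We obtain the analogous result, with a square-root logarithmic loss, for calibration by the largest difference between two parts of the source (Theorem 5.1).
- **(d)** We determine exactly when an interval can shrink to zero with the observed errors, and how much hidden bias in selection it can tolerate (Theorem 5.2).

The main difficulty is that the observed scale of the errors is random, and a union bound over scales would lose coverage. We handle all scales together, by a maximal inequality in the upper bound and by a Cauchy process indexed by error size in the lower bound. Using Cauchy variables to produce an $\ell_1$ norm is familiar from Indyk (2006). A supporting Gaussian lemma adapts the truncation proof of Grothendieck's inequality (Vershynin, 2018, Section 3.5).

## 2 Transfer learning between randomly selected sites

### 2.1 Setup: Observed data

There are $N$ sites, such as states, counties or elections. Site $j$ has a fixed average treatment effect $\tau_j$. A training part of the source produces a prediction $m_j$ for each site by any method. One choice is the outcome regression estimator of Miao, Zhao and Kang (2024), which needs only the shared covariates at site $j$. We condition on the training data throughout.

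For a known scale $r>0$, define the *departure* at site $j$ by
$$x_j=(\tau_j-m_j)/r .$$
It includes both the violation of transportability and the error in fitting $m_j$.

**Assumption 2.1 (Bounded departures).** The vector $x$ is an arbitrary element of $[-1,1]^N$.

A *scenario* $\omega$ specifies a nonempty set $S=S_\omega$ of validation sites and a vector $b=b_\omega\in[0,\infty)^N$ of target weights. We write $T=\{j:b_j>0\}$ for the target sites.

**Assumption 2.2 (Known selection design).** The scenario is drawn from a known law $P$ with finite support, and this law does not depend on $x$.

The investigator observes $\omega$ and $x_S=(x_j)_{j\in S}$. As in the theory of design sensitivity (Rosenbaum, 2004), we first treat the trials at the validation sites as large enough that sampling error can be ignored. Section 4.2 restores it.

The sets $S$ and $T$ may be disjoint and arbitrarily dependent, and some sites may never be selected. If the true selection law is an unknown $Q\le\Lambda P$, which may depend on $x$, our coverage guarantees hold with the error level multiplied by $\Lambda$.

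### 2.2 Setup: Causal estimand and calibration rules

The target average treatment effect (TATE) is $\langle b,\tau\rangle=\langle b,m\rangle+r\theta$, where
$$\theta=\langle b,x\rangle .$$
It therefore suffices to study $\theta$. The calibration statistic is the largest observed departure,
$$\hat\delta=\max_{j\in S}|x_j| .$$

**Definition 2.3 (Attainable rule).** A *rule* is a nondecreasing function $t:[0,\infty)\to[0,\infty)$. It is *$\alpha$-attainable* if some estimator $f(\omega,x_S)$, possibly randomized, satisfies
$$\sup_{x\in[-1,1]^N}P\{|f-\theta|>t(\hat\delta)\}\le\alpha .$$

Every valid $1-\alpha$ confidence interval defines such a rule. Take $f$ to be its midpoint, and $t(\delta)$ to be its largest half-length over all scenarios and data with $\hat\delta\le\delta$. Equivalently, $t(\delta)$ is its worst-case half-length in the sensitivity model $\|x\|_\infty\le\delta$. Our results thus compare arbitrary intervals through their worst-case lengths, at all values of the sensitivity parameter simultaneously. Coverage is always required on the whole cube.

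## 3 Attainability of calibration rules

We define one quantity for each obstruction. Let $\mathcal K$ be the set of positive semidefinite $N\times N$ matrices with diagonal entries at most one. Write $\|v\|_\Sigma^2=v^\top\Sigma v$, and let $\mathbb R^S$ denote the vectors supported on $S$. Then
$$\sigma_\Sigma(\omega)=\min_{w\in\mathbb R^S}\|b-w\|_\Sigma$$
is the standard deviation with which $\theta$ could be predicted if the departures were Gaussian with known covariance $\Sigma$. The *Gaussian radius* of the design is
$$W_\alpha=\inf\Big\{u>0:\ \sup_{\Sigma\in\mathcal K}\mathbb E_P\min\{1,\sigma_\Sigma^2/u^2\}\le\alpha\Big\}. \tag{1}$$
The *overshoot* is the amount by which departures in the target exceed the observed maximum:
$$D=\sum_j b_j\,(|x_j|-\hat\delta)_+ . \tag{2}$$

**Theorem 3.1 (Characterization of attainable rules).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) [Necessity] If $\alpha\in(0,1/3)$ and $t$ is $\alpha$-attainable, then*
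$$W_{3\alpha/2}\,\delta\le100\,\alpha^{-1/2}\,t(\delta)\quad\text{for all }\delta\in[0,1], \tag{3}$$
$$\sup_xP\{D>64\,t(\hat\delta)\}\le3\alpha/2 . \tag{4}$$

*(ii) [Sufficiency] Let $\alpha_1,\alpha_2\in(0,1)$, and let $h$ be a rule such that*
$$\sup_xP\{D>h(\hat\delta)\}\le\alpha_2 . \tag{5}$$
*Then the rule $\delta\mapsto1.12\,W_{\alpha_1}\delta+2h(\delta)$ is $(\alpha_1+\alpha_2)$-attainable.*

In words, and up to the stated constants, a rule is attainable exactly when it lies above the line $W_\alpha\delta$ and bounds the overshoot with high probability. Both are conditions on the design and the rule alone. The rule need not be continuous or concave. Neither condition implies the other; see Section 6.1.

The necessity of (4) is not immediate. An estimator might see departures growing across the validation sites and extrapolate to larger ones in the target. The theorem shows that such extrapolation cannot evade the overshoot condition by more than constant factors.

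## 4 Estimation and inference

### 4.1 Weighting estimator and calibrated interval

**Lemma 4.1 (Design weights).** *Under Assumption 2.2, for each $\alpha\in(0,1)$ there are weights $w^{(\alpha)}_\omega\in\mathbb R^{S_\omega}$ such that*
$$\sup_{\Sigma\in\mathcal K}P\{\|b-w^{(\alpha)}\|_\Sigma>W_\alpha\}\le\alpha .$$

The weights come from the convex–concave program (A.1), which involves no outcomes. The interval that proves Theorem 3.1(ii) is
$$\langle w^{(\alpha_1)},x\rangle\ \pm\ \{1.12\,W_{\alpha_1}\hat\delta+2h(\hat\delta)\}. \tag{6}$$
Its center does not depend on $h$. This leads to our main result.

**Theorem 4.2 (One estimator for all rules).** *Suppose Assumptions 2.1 and 2.2 hold, let $\alpha\in(0,1/3)$, and put $\hat\theta=\langle w^{(3\alpha/2)},x\rangle$. Then for every $\alpha$-attainable rule $t$,*
$$\sup_{x\in[-1,1]^N}P\big\{|\hat\theta-\theta|>240\,\alpha^{-1/2}\,t(\hat\delta)\big\}\le3\alpha .$$

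The constants do not depend on the design, the number of sites, the rule, or the number of scales over which the departures vary. We have not optimized them. The large constant enters only the comparison with other procedures; an investigator would report (6).

### 4.2 Sampling error within sites

Suppose we instead observe $\tilde x_j=x_j+e_j$ for $j\in S$. Given $\omega$, the $e_j$ are independent centered Gaussian variables with known variances at most $s^2$. For $\beta\in(0,1)$, put
$$\tilde\delta=\max_{j\in S}|\tilde x_j|,\qquad z=s\{2\log(2N/\beta)\}^{1/2}.$$

**Corollary 4.3 (Noisy validation).** *Suppose Assumptions 2.1 and 2.2 and this noise model hold.*

*(i) [Validity] Let $h$ satisfy (5) and let $w=w^{(\alpha_1)}$. For every $x$, the interval*
$$\langle w,\tilde x\rangle\pm\{1.12\,W_{\alpha_1}(\tilde\delta+z)+2h(\tilde\delta+z)+z\|w\|_2\}$$
*misses $\theta$ with probability at most $\alpha_1+\alpha_2+2\beta$.*

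*(ii) [Near-optimality] Let $\alpha\in(0,1/4)$ and $\beta=\alpha/5$. Suppose that $z\le1$ and that $S\cap T=\emptyset$ in every scenario. Suppose a rule $t$ and an estimator $f(\omega,\tilde x_S)$ satisfy $\sup_x\Pr\{|f-\theta|>t(\tilde\delta)\}\le\alpha$. Then*
$$\sup_x\Pr\big\{|\langle w^{(1.8\alpha)},\tilde x\rangle-\theta|>430\,\alpha^{-1/2}\,t(\tilde\delta+2z)\big\}\le4\alpha .$$

## 5 Calibrating by partitions, and design sensitivity

In this section and the next, the target weights sum to one.

### 5.1 Differences between parts of the source

The statistic $\hat\delta$ is large if all predictions are wrong by a common amount. An investigator may prefer to estimate that amount, and to calibrate only by the disagreement within the source. The largest difference in average departure between two subsets of $S$ is the range
$$R=\max_{j\in S}x_j-\min_{j\in S}x_j .$$
With $m=0$, this statistic needs no training sample. Let $\bar x_S$ be the mean of $x_S$. With $w=w^{(3\alpha/2)}$, define
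$$\hat\theta_{\rm c}=\langle w,x\rangle+(1-\langle w,\mathbf 1\rangle)\,\bar x_S .$$

**Theorem 5.1 (Calibration by the range).** *Suppose Assumptions 2.1 and 2.2 hold, the target weights sum to one, and $\alpha\in(0,1/5)$. Suppose a rule $t$ and an estimator $f$ satisfy $\sup_xP\{|f-\theta|>t(R)\}\le\alpha$. Then, for a universal constant $C$ and every $\varepsilon\in(0,1]$,*
$$\sup_xP\Big\{|\hat\theta_{\rm c}-\theta|>C\sqrt{\log(2/\varepsilon)/\alpha}\ \ t(\max\{R,\varepsilon\})\Big\}\le5\alpha .$$

For example, if $t(R)=\lambda R+h$ with constants $0<h\le\lambda$, taking $\varepsilon=h/\lambda$ gives $t(\max\{R,\varepsilon\})\le2t(R)$.

### 5.2 Design sensitivity of calibration

Call a rule *vanishing* if $t(\delta)\to0$ as $\delta\to0$. Any rule that multiplies the observed discrepancy by a fixed factor is vanishing. For these rules the answer is exact. Define
$$\kappa=\max_{\text{rankings of the }N\text{ sites}}P\{\text{the highest-ranked site of }S\cup T\text{ is not in }S\}.$$

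**Theorem 5.2 (Exact threshold).** *Suppose Assumption 2.1 holds, $P$ is a known design with finite support, and the target weights sum to one. Let $\alpha\in(0,1)$ and $\Lambda\ge1$. The following are equivalent.*

*(i) Some vanishing rule $t$ and estimator $f$ satisfy $Q\{|f-\theta|>t(\hat\delta)\}\le\alpha$ for all $x$ and all selection laws $Q\le\Lambda P$.*

*(ii) $\Lambda\kappa\le\alpha$.*

*When they hold, the interval $[-\hat\delta,\hat\delta]$ satisfies (i).*

Thus $\alpha/\kappa$ plays the role of a design sensitivity: it is the largest hidden bias in selection that a vanishing rule can withstand. Since $R\le2\hat\delta$, condition (ii) is also necessary for vanishing rules based on the range.

**Remark 5.3 (The second obstruction is combinatorial).** Guruswami et al. (2011) consider ordering constraints of any fixed arity. Assuming the Unique Games Conjecture, they show that it is NP-hard to distinguish instances in which a fraction $1-\eta$ of the constraints can be satisfied from those in which no ranking beats a random one by more than $\eta$. Apply this to the constraint that a given site outranks 20 others, and note that $1/21<0.05$. By Theorem 5.2, it is then hard to distinguish designs in which $t(\delta)=\delta$ is $0.05$-attainable from designs in which no vanishing rule is $0.9$-attainable. So, under that conjecture and $\mathrm P\ne\mathrm{NP}$, no polynomial-time criterion can replace the conditions of Theorem 3.1 for all designs. For structured designs, (5) can often be checked by hand.

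## 6 Examples and implications for Georgia

### 6.1 Three designs

The calculations for this subsection are in Section D of the Supplementary Materials.

**One more site from the same pool.** Draw $K$ validation sites and one target site uniformly without replacement. Then $\kappa=1/(K+1)$, the familiar conformal threshold. When $\alpha\ge\kappa$, condition (5) holds at level $\alpha$ with $h=0$. However, $W_\alpha\ge1$, so the Gaussian radius is the binding obstruction.

**The remaining sites as the target.** Draw $K\le N/2$ sites uniformly, and weight the other sites equally. Then $W_\alpha\le2(\alpha K)^{-1/2}$, and (5) holds at level $\alpha$ with $h=2\log(1/\alpha)/K$. For fixed $\alpha$, interval (6) has half-length $O(\hat\delta K^{-1/2}+K^{-1})$.

**Earlier elections as the source.** Let the sites be $N=2^\ell$ consecutive periods. Following Drucker (2013), choose a length uniformly from $\{2,4,\dots,N\}$, and then a dyadic interval of that length uniformly. Its first half is $S$, and its second half, equally weighted, is $T$. For fixed $\alpha$ and large $\ell$, interval (6) can be given half-length
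$$O\big(\hat\delta\,\ell^{-1/2}+e^{-c\sqrt\ell}\big),\qquad c=c(\alpha)>0 .$$
Here $W_\alpha\to0$, yet $\kappa=1$, so no vanishing rule is attainable at any level below one.

This last design has no best rule. For any single $\delta_0\in(0,1]$ chosen in advance, some attainable rule has $t(\delta_0)=O(\delta_0\ell^{-1/2})$, with a constant that does not depend on $\delta_0$. No attainable rule does this for all $\delta_0$, because it would be vanishing. The investigator must choose among incomparable rules, and Theorem 4.2 says that the same estimator serves every choice.

### 6.2 Key takeaway: five states cannot support a vanishing rule

**Proposition 6.1.** *Suppose Assumptions 2.1 and 2.2 hold. In every scenario, let $|S|\le K$ and let the target be a single site outside $S$, with weight one. Then $\kappa\ge1/(K+1)$, and every $\alpha$-attainable rule satisfies*
$$t(0)\ge1-\alpha\,\frac{(K+1)^{K+1}}{K^K}.$$

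Take states as sites, and grant the Georgia analysis the most favorable selection design. Suppose also that the predictions come from outside data, so that all five experimental states can be used for validation. At 95% confidence the proposition gives $t(0)>0.25$. Even if every state agrees exactly with its prediction, the worst-case half-length exceeds a quarter of the prior bound $r$. If only the two sun belt states are used for validation, $t(0)>0.66$. A vanishing rule requires at least 19 states.

Dividing states into counties does not help when whole states are selected, because departures may be constant within states. These conclusions are consistent with Miao, Zhao and Kang's use of calibration as a benchmark. They show what a coverage guarantee would additionally require.

## 7 Discussion and future work

Under a known selection design and bounded departures, calibration on held-out sites is limited by the Gaussian radius and by the overshoot. Up to constants in length and level, nothing else limits it, and a fixed weighting estimator suffices.

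Several questions remain open. We compare intervals by their worst-case length at each value of $\hat\delta$, and comparisons by expected length may behave differently. A procedure that uses a finer summary, such as a sample variance, may be shorter on particular data sets. We do not know whether the logarithm in Theorem 5.1 is needed. Finally, apart from the common shift in that theorem, our covariate adjustment is fitted on separate data, and we have not treated adjustment on the validation sites themselves.

---

# Supplementary Materials

Section A proves the upper bounds, and Section B proves the lower bounds and Theorem 4.2. Section C proves the extensions, and Section D treats the examples. Scalar functions act on vectors coordinatewise. Every prior is drawn independently of $\omega$ and of any randomization used by the estimator.

## A Details and Proofs for the Calibrated Interval

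### A.1 Proof of Lemma 4.1

Write $W=W_\alpha$. It is finite because $\sigma_\Sigma\le\|b\|_1$.

Suppose $W=0$. Taking $\Sigma=I$ and $u\downarrow0$ in (1) shows that $b$ is supported on $S$ with probability at least $1-\alpha$. The restriction of $b$ to $S$ then gives the required weights.

Now suppose $W>0$, and let $\Phi(u)$ denote the supremum in (1). For $u>W$ we have $\Phi(W)\le(u/W)^2\Phi(u)\le(u/W)^2\alpha$. Hence $\Phi(W)\le\alpha$. For $\lambda_\omega\in(0,1]$ and $y_\omega\in\mathbb R^{S_\omega}$, consider
$$\inf_{\lambda,y}\ \max_{\Sigma\in\mathcal K}\ \mathbb E_P\Big[1-\lambda+\frac{\|\lambda b-y\|_\Sigma^2}{\lambda W^2}\Big]. \tag{A.1}$$
The objective is continuous, convex in $(\lambda,y)$ and affine in $\Sigma$. Both domains are convex and $\mathcal K$ is compact. By the minimax theorem (Sion, 1958), the infimum and maximum may be exchanged.

For fixed $\Sigma$, substitute $w=y/\lambda$ and minimize scenario by scenario. The result is $\mathbb E_P\min\{1,\sigma_\Sigma^2/W^2\}$. So (A.1) equals $\Phi(W)$, and there are $(\lambda^n,w^n)$ such that
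$$\mathbb E_P\big[1-\lambda^n+\lambda^n\|b-w^n\|_\Sigma^2/W^2\big]\le\alpha+1/n\quad\text{for all }\Sigma\in\mathcal K .$$

Pass to a subsequence along which each $\lambda^n_\omega$ converges. If the limit is positive, the case $\Sigma=I$ shows that $w^n_\omega$ is bounded, and we pass to a further subsequence with limit $w_\omega$. If the limit is zero, set $w_\omega=0$. In either case the lower limit of the integrand is at least $\min\{1,\|b-w\|_\Sigma^2/W^2\}$. The expectation of this minimum is therefore at most $\alpha$, which proves the lemma. ∎

### A.2 A maximal inequality over scales

For $\delta>0$, define
$$\phi_\delta(u)=\operatorname{sign}(u)\min\{|u|,(2\delta-|u|)_+\}.$$
Checking the cases $|u|\le\delta$, $\delta<|u|\le2\delta$ and $|u|>2\delta$ gives
$$|u-\phi_\delta(u)|\le2(|u|-\delta)_+ . \tag{A.2}$$

**Lemma A.1.** *For each $x\in\mathbb R^N$ there is a matrix $\Sigma_x\in\mathcal K$ such that*
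$$|\langle v,\phi_\delta(x)\rangle|\le1.12\,\delta\,\|v\|_{\Sigma_x}\quad\text{for all }v\in\mathbb R^N\text{ and all }\delta>0 .$$

*Proof.* Let $\psi(s)=\min\{e^{-s},(2-e^{-s})_+\}$ for $s\in\mathbb R$. The substitution $u=e^{-s}$ gives
$$\int\psi^2=\int_0^2\min\{u,2-u\}^2\,\frac{du}u=4\log2-2,\qquad\int(\psi')^2=\int_0^2u\,du=2 .$$
Put $\psi_j(s)=\operatorname{sign}(x_j)\,\psi(s-\log|x_j|)$, with $\psi_j=0$ if $x_j=0$. Let $F=\sum_jv_j\psi_j$. Then $\langle v,\phi_\delta(x)\rangle=\delta F(\log\delta)$.

The function $F$ is absolutely continuous and tends to zero at $\pm\infty$. Integrating $(F^2)'$ from each end and averaging the two bounds gives
$$\sup_sF(s)^2\le\int|FF'|\le\frac45\int F^2+\frac5{16}\int(F')^2=v^\top Gv,$$
where $G_{jk}=\frac45\int\psi_j\psi_k+\frac5{16}\int\psi_j'\psi_k'$. The matrix $G$ is positive semidefinite. By translation invariance, its diagonal entries are at most $\frac45(4\log2-2)+\frac58<\frac54$. Take $\Sigma_x=\frac45G$, and note that $\sqrt{5/4}<1.12$. ∎

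### A.3 Proof of Theorem 3.1(ii)

Let $w\in\mathbb R^S$ and suppose $\hat\delta>0$. The vectors $x$ and $\phi_{\hat\delta}(x)$ agree on $S$. Hence
$$\theta-\langle w,x\rangle=\langle b-w,\phi_{\hat\delta}(x)\rangle+\langle b,x-\phi_{\hat\delta}(x)\rangle .$$
Lemma A.1, inequality (A.2) and $b\ge0$ give
$$|\theta-\langle w,x\rangle|\le1.12\,\hat\delta\,\|b-w\|_{\Sigma_x}+2D . \tag{A.3}$$
This also holds when $\hat\delta=0$, since then $\langle w,x\rangle=0$ and $|\theta|\le D$.

The matrix $\Sigma_x$ does not depend on $\omega$. Take $w=w^{(\alpha_1)}$, and apply Lemma 4.1 to the first term of (A.3) and condition (5) to the second. ∎

## B Details and Proofs for the Lower Bounds

### B.1 Necessity of the Gaussian radius

**Lemma B.1.** *For each $\Sigma_0\in\mathcal K$ there is a random vector $X\in[-1,1]^N$ with the following property. For every scenario $\omega$ with $\sigma_{\Sigma_0}(\omega)>0$ and every estimator $f$,*
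$$\Pr\big\{|f(\omega,X_S)-\langle b,X\rangle|\le\sigma_{\Sigma_0}(\omega)/50\big\}\le1/5 .$$

*Proof.* Let $q(u)=\operatorname{sign}(u)(|u|-5)_+$. Let $\varphi$ be the standard normal density and $c=5/\sqrt2$. A centered Gaussian variable $\xi$ with variance at most 2 satisfies
$$\mathbb E\,q(\xi)^2\le4\int_0^\infty y^2\varphi(c+y)\,dy\le8\varphi(c)/c^3<1/2500 .$$
Hence the continuous map
$$\Sigma\mapsto\Sigma_0+2500\,\mathbb E\big[q(g)q(g)^\top\big],\qquad g\sim N(0,\Sigma),$$
sends the compact convex set $2\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $\Sigma$. For this $\Sigma$, draw $g\sim N(0,\Sigma)$ and put $X=\{g-q(g)\}/5\in[-1,1]^N$.

Fix $\omega$. Let $w$ attain $\sigma=\sigma_\Sigma(\omega)$, and put $v=b-w$. Since $\Sigma\succeq\Sigma_0$, we have $\sigma\ge\sigma_{\Sigma_0}(\omega)>0$. The normal equations say that $\Sigma v$ vanishes on $S$. So $\langle v,g\rangle\sim N(0,\sigma^2)$ is independent of $g_S$, and hence of $X_S$.

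The fixed-point equation gives $\mathbb E\langle v,q(g)\rangle^2\le\sigma^2/2500$. By Chebyshev's inequality, $|\langle v,q(g)\rangle|\le\sigma/10$ except with probability $0.04$. Also,
$$5\langle b,X\rangle=5\langle w,X\rangle+\langle v,g\rangle-\langle v,q(g)\rangle .$$
Outside the exceptional event, $|f-\langle b,X\rangle|\le\sigma/50$ therefore forces $\langle v,g\rangle$ to lie within $\sigma/5$ of $5(f-\langle w,X\rangle)$. The latter quantity is independent of $\langle v,g\rangle$, so this has probability at most $2/(5\sqrt{2\pi})<0.16$. ∎

*Proof of (3).* Let $f$ attain $t$. The case $\delta=0$ is trivial, so fix $\delta\in(0,1]$ and put $a=t(\delta)/\delta$.

For $\Sigma_0\in\mathcal K$, use the prior $x=\delta X$ from Lemma B.1. Under this prior, $t(\hat\delta)\le\delta a$. In every scenario with $\sigma_{\Sigma_0}>50a$, the error of $f$ exceeds $t(\hat\delta)$ with probability at least $4/5$. Averaging over scenarios gives $P\{\sigma_{\Sigma_0}>50a\}\le5\alpha/4$. For any $u>100a\alpha^{-1/2}$, it follows that
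$$\mathbb E_P\min\{1,\sigma_{\Sigma_0}^2/u^2\}\le5\alpha/4+(50a/u)^2\le3\alpha/2 .$$
Since $\Sigma_0$ was arbitrary, $W_{3\alpha/2}\le100a\alpha^{-1/2}$. ∎

### B.2 Necessity of the overshoot condition

Let $L$ be a Cauchy process. That is, $L(0)=0$, the increments are independent, and an increment over an interval of length $u$ is symmetric Cauchy with scale $u$. We evaluate $L$ at only finitely many times, and we use three standard facts.

First, independent symmetric Cauchy variables with scales $u_i$, combined with coefficients $c_i$, give a Cauchy variable with scale $\sum_i|c_i|u_i$. Second, a Cauchy variable with scale $u$ has density at most $1/(\pi u)$. Third, Lévy's maximal inequality for sums of independent symmetric variables gives, for times $u_i\le u$,
$$\Pr\Big\{\max_i|L(u_i)|>16u\Big\}\le2\Pr\{|L(u)|>16u\}\le\frac1{4\pi}. \tag{B.1}$$

*Proof of (4).* Let $f$ attain $t$, and set $f=0$ on data outside the cube. Fix $x\in[-1,1]^N$ and put $a_j=|x_j|$. The symbols $\hat\delta$ and $D$ will always refer to this fixed $x$. Define the prior
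$$X_j=L(a_j)/16,$$
which does not depend on the scenario. Let $E$ be the event that
$$X\in[-1,1]^N\quad\text{and}\quad|f(\omega,X_S)-\langle b,X\rangle|>t\Big(\max_{j\in S}|X_j|\Big).$$
Conditioning on $X$ and using attainability gives $\Pr(E)\le\alpha$.

Now fix a scenario with $D>64t(\hat\delta)$. By (B.1), each of the events
$$X\in[-1,1]^N\qquad\text{and}\qquad\max_{j\in S}|X_j|\le\hat\delta \tag{B.2}$$
fails with probability at most $1/(4\pi)$. Write
$$16\langle b,X\rangle=\sum_jb_jL(\min\{a_j,\hat\delta\})+Z,\qquad Z=\sum_{j:a_j>\hat\delta}b_j\{L(a_j)-L(\hat\delta)\}.$$
The first sum and the data $X_S$ depend only on $L$ up to time $\hat\delta$. The variable $Z$ is independent of that part of the process.

Let $u_1<\dots<u_k$ be the distinct values of $a_j$ above $u_0=\hat\delta$. Then
$$Z=\sum_{i=1}^k\Big(\sum_{j:a_j\ge u_i}b_j\Big)\{L(u_i)-L(u_{i-1})\}.$$
Because $b\ge0$, this variable is Cauchy with scale
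$$\sum_{i=1}^k(u_i-u_{i-1})\sum_{j:a_j\ge u_i}b_j=\sum_jb_j(a_j-\hat\delta)_+=D .$$
The density bound now gives
$$\Pr\{|f-\langle b,X\rangle|\le t(\hat\delta)\mid\omega\}\le\frac{32\,t(\hat\delta)}{\pi D}\le\frac1{2\pi}.$$

Since $t$ is nondecreasing, $E$ occurs whenever both events in (B.2) hold and the error exceeds $t(\hat\delta)$. Thus $\Pr(E\mid\omega)\ge1-1/\pi>2/3$ in every such scenario. It follows that $\frac23P\{D>64t(\hat\delta)\}\le\alpha$, which is (4). ∎

### B.3 Proof of Theorem 4.2

By (4), the rule $h=64t$ satisfies (5) with $\alpha_2=3\alpha/2$. Take $\alpha_1=3\alpha/2$. Interval (6) is then centered at $\hat\theta$ and has error level at most $3\alpha$. By (3), its half-length is at most
$$(112\alpha^{-1/2}+128)\,t(\hat\delta)\le240\,\alpha^{-1/2}\,t(\hat\delta).\qquad∎$$

## C Details and Proofs for the Extensions

### C.1 Proof of Corollary 4.3

By the Gaussian tail bound, each of the events
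$$\max_{j\in S}|e_j|\le z\qquad\text{and}\qquad|\langle w,e\rangle|\le z\|w\|_2 \tag{C.1}$$
fails with probability at most $\beta$. On the first event, $|\tilde\delta-\hat\delta|\le z$. Part (i) follows from the validity of (6) and the monotonicity of $h$.

For part (ii), an investigator who knows $x_S$ can simulate the noise and apply $f$. So the rule $\delta\mapsto t(\delta+z)$ is $1.2\alpha$-attainable. Write $W=W_{1.8\alpha}$ and $w=w^{(1.8\alpha)}$. Theorem 3.1(i) gives
$$W\delta\le100\,\alpha^{-1/2}\,t(\delta+z)\ \ \text{for }\delta\in[0,1],\qquad P\{D>64t(\hat\delta+z)\}\le1.8\alpha .$$

Apply Lemma 4.1 with $\Sigma=(\Sigma_x+I)/2$. Except with probability $1.8\alpha$, both $\|b-w\|_{\Sigma_x}$ and $\|b-w\|_2$ are at most $\sqrt2W$. Since $S\cap T=\emptyset$, we also have $\|w\|_2\le\|b-w\|_2$.

Combine these facts with (A.3) and (C.1). Except with probability $3.6\alpha+2\beta=4\alpha$,
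$$|\langle w,\tilde x\rangle-\theta|\le1.12\sqrt2\,W\hat\delta+128\,t(\hat\delta+z)+\sqrt2\,Wz\le430\,\alpha^{-1/2}\,t(\tilde\delta+2z).\qquad∎$$

### C.2 Proof of Theorem 5.1

Write $W=W_{3\alpha/2}$. Since $R\le2\hat\delta$, the rule $\delta\mapsto t(2\delta)$ is $\alpha$-attainable. By (3),
$$W\rho\le200\,\alpha^{-1/2}\,t(\rho)\quad\text{for }\rho\in[0,2]. \tag{C.2}$$

*Step 1: overshoot.* Fix $x$. Let $x_-$ and $x_+$ be the minimum and maximum of $x_S$, and put
$$D_+=\sum_jb_j(x_j-x_+)_+,\qquad D_-=\sum_jb_j(x_--x_j)_+ .$$
We repeat the argument of Section B.2 with the prior $X_j=L(x_j+1)/32$. Fix a scenario with $D_+>128t(R)$.

By (B.1), $X$ lies in the cube except with probability $1/(4\pi)$. Applying (B.1) to the increments after time $x_-+1$ gives
$$\max_{j\in S}|L(x_j+1)-L(x_-+1)|\le16R$$
except with probability $1/(4\pi)$. On this event the range of $X_S$ is at most $R$.

The data $X_S$ depend only on $L$ up to time $x_++1$. Given that part of $L$, the variable $\langle b,X\rangle$ is a shifted Cauchy variable with scale $D_+/32$. It falls within $t(R)$ of $f$ with probability at most $64t(R)/(\pi D_+)\le1/(2\pi)$.

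As before, we conclude that $P\{D_+>128t(R)\}\le3\alpha/2$. This holds for every $x$. Applying it to $-x$ gives the same bound for $D_-$.

*Step 2: departures within the observed range.* Let $\chi$ be the triangle wave defined by $\chi(u)=u$ on $[-1,1]$ and $\chi(u+2)=-\chi(u)$. It is 1-Lipschitz and bounded by one.

List the vector $\mathbf 1$ and, for each power of two $d\in[\varepsilon,2]$, the vectors $\chi(x/d)$ and $\chi(x/d-1)$. The list has $n\le2\log_2(1/\varepsilon)+5$ members. The average $\Sigma$ of their outer products belongs to $\mathcal K$. Put $v=b-w$. By Lemma 4.1, except with probability $3\alpha/2$, every listed vector $y$ satisfies
$$|\langle v,y\rangle|\le\sqrt n\,\|v\|_\Sigma\le\sqrt n\,W .$$

Let $\rho=\max\{R,\varepsilon\}$, and let $d$ be the smallest power of two with $d\ge\rho$. Then $d\in[\varepsilon,2]$ and $d<2\rho$. With $k=\lceil x_-/d\rceil$, we have $[x_-,x_+]\subset[(k-1)d,(k+1)d]$.

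The function $\zeta(u)=kd+d\,\chi(u/d-k)$ is 1-Lipschitz and equals $u$ on $[x_-,x_+]$. So $x-\zeta(x)$ vanishes on $S$, and $|\langle b,x-\zeta(x)\rangle|\le2(D_++D_-)$. Using $\langle b,\mathbf 1\rangle=1$,
$$\theta-\hat\theta_{\rm c}=d\,\langle v,\chi(x/d-k)\rangle+(kd-\bar x_S)\langle v,\mathbf 1\rangle+\langle b,x-\zeta(x)\rangle .$$
The vector $\chi(x/d-k)$ is on the list up to sign, and $|kd-\bar x_S|\le d$. By Step 1 and (C.2), except with probability $9\alpha/2$,
$$|\theta-\hat\theta_{\rm c}|\le4\sqrt n\,W\rho+512\,t(R)\le\big(800\sqrt{n/\alpha}+512\big)\,t(\rho).\qquad∎$$

### C.3 Proof of Theorem 5.2

Suppose (ii) holds. Rank the sites by $|x_j|$, breaking ties in a fixed way. If the highest-ranked site of $S\cup T$ lies in $S$, then $|\theta|\le\hat\delta$. The complementary event has $Q$-probability at most $\Lambda\kappa\le\alpha$.

Conversely, suppose (i) holds. Number the sites from lowest to highest in a ranking that attains $\kappa$, and let $E$ be the event in the definition of $\kappa$. Choose $Q\le\Lambda P$ with $Q(E)=\min\{1,\Lambda\kappa\}$. Let $b_*$ be the smallest positive target weight in any scenario, and fix $\eta\in(0,1)$.

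Because $t$ is vanishing, we can choose $1=\varepsilon_N>\dots>\varepsilon_1>0$ such that $t(\varepsilon_{j-1})\le\eta\,b_*\varepsilon_j$ for $j\ge2$. Draw the $X_j$ independently and uniformly from $[-\varepsilon_j,\varepsilon_j]$.

Fix a scenario in $E$, and let $j$ be the highest site of $S\cup T$. Then $j\notin S$, $b_j\ge b_*$ and $\hat\delta\le\varepsilon_{j-1}$. Given the other coordinates, the data are fixed and $\theta$ is uniform on an interval of length $2b_j\varepsilon_j$. The coverage probability is therefore at most $\eta$.

It follows that $\alpha\ge(1-\eta)\min\{1,\Lambda\kappa\}$. Letting $\eta\downarrow0$ and using $\alpha<1$ gives (ii). ∎

## D Details for the Examples

### D.1 The designs of Section 6.1

We use the following observation. Suppose some weights satisfy $\mathbb E_P\langle b-w,x\rangle^2\le c\,\|x\|_2^2/N$ for all $x\in\mathbb R^N$. Averaging over $x\sim N(0,\Sigma)$ gives $\mathbb E_P\sigma_\Sigma^2\le c$ for $\Sigma\in\mathcal K$. Hence $W_\alpha\le\sqrt{c/\alpha}$.

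*One more site.* Under any ranking, the target is the highest of the $K+1$ selected sites with probability $1/(K+1)$. Under the ranking by $|x_j|$, we have $D=0$ outside this event. Also $\sigma_I=1$ in every scenario, so $W_\alpha\ge1$.

*The remaining sites.* Let $\bar x$ be the mean of all $N$ departures. The variance formula for simple random sampling gives
$$\mathbb E_P(\theta-\bar x_S)^2=\frac{N}{K(N-K)}\cdot\frac{\sum_j(x_j-\bar x)^2}{N-1}\le\frac4K\cdot\frac{\|x\|_2^2}N .$$
Let $M$ be the number of sites with $|x_j|>\hat\delta$. If $M\ge k$, then $S$ avoids the $k$ highest-ranked sites, which has probability at most $e^{-kK/N}$. So $M\le N\log(1/\alpha)/K$ except with probability $\alpha$. Finally, $D\le M/(N-K)\le2M/N$.

*Earlier elections.* Orthogonality of the Haar basis gives $\mathbb E_P(\theta-\bar x_S)^2\le(4/\ell)\|x\|_2^2/N$. So $W_\alpha\le2(\alpha\ell)^{-1/2}$. Ranking the sites by time gives $\kappa=1$.

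For every set $U$ of sites,
$$P\{S\cap U=\emptyset,\ T\cap U\ne\emptyset\}\le2/\ell . \tag{D.1}$$
Indeed, in each such scenario $S$ is a maximal dyadic interval that avoids $U$. These intervals are disjoint, and each scenario has probability $2|S|/(\ell N)$.

Put $\lambda=\ell^{-1/2}$, $J=\lfloor\alpha\ell/2\rfloor$ and $u_k=(1+\lambda)^{-k}$. Apply (D.1) to the sets $\{j:|x_j|>u_k\}$ for $k=1,\dots,J$. Except with probability $\alpha$, we have $\max_{j\in T}|x_j|\le u_k$ for every $k\in\{0,\dots,J\}$ with $u_k\ge\hat\delta$. Taking the largest such $k$ gives $D\le\lambda\hat\delta+u_J$. Since $u_J\le e^{-c\sqrt\ell}$ for large $\ell$, this yields the stated half-length.

Finally, fix $\delta_0\in(0,1]$. Consider the rule equal to $2\delta_0(\alpha\ell)^{-1/2}$ on $[0,\delta_0]$ and to $2(\alpha\ell)^{-1/2}$ above $\delta_0$. Apply Chebyshev's inequality to $x$ and to $x$ clipped at $\pm\delta_0$, and apply (D.1) to $\{j:|x_j|>\delta_0\}$. The estimator $\bar x_S$ then attains this rule at level $2\alpha+2/\ell$.

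### D.2 Proof of Proposition 6.1

Under a uniformly random ranking, the target outranks all of $S$ with probability at least $1/(K+1)$. Hence $\kappa\ge1/(K+1)$.

Next, place each site in a set $U$ independently with probability $1/(K+1)$. Put $X=\xi\mathbf 1_U$, where $\xi$ is uniform on $[-1,1]$ and independent of $U$. In every scenario, $U$ contains the target and avoids $S$ with probability at least $K^K/(K+1)^{K+1}$. On that event the data are zero and $\theta=\xi$, so the coverage probability is at most $t(0)$. If $t(0)\le1$, it follows that
$$\alpha\ge\{1-t(0)\}\,K^K/(K+1)^{K+1}.$$
Rearranging gives the claim, which is trivial when $t(0)>1$. ∎
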